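# THE LIMIT OF STATIC HEDGING FOR BARRIER OPTIONS IN LOGNORMAL-TYPE STOCHASTIC VOLATILITY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed static super-hedges of barrier options cost little more than the options themselves. We ask whether this premium disappears when all strikes and all maturities up to expiry are available, without position limits. The setting is a nonparametric class of one-factor models with lognormal-type volatility, negative correlation and nonnegative interest rate. For down-and-out options the premium disappears in every model of the class. For up-and-out options it disappears when log-volatility is a Brownian motion with drift or an Ornstein–Uhlenbeck process, as in the lognormal SABR, Hull–White and Scott models. It does not disappear in general: for every correlation in $(-1,-1/\sqrt2)$ we construct a smooth model of the class in which an up-and-out call has a strictly positive premium.

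**Key Words.** *Static Hedging, Barrier Options, Stochastic Volatility, Super-Replication, Unique Continuation.*

**AMS subject classification.** *91G20, 90C34, 35B60*

## 1. Introduction

The seller of a barrier option can avoid continuous trading by buying standard options once and unwinding them when the barrier is hit. The basic question about this practice is whether giving up dynamic trading has a price.

In several settings it has none. Carr, Ellis and Gupta [6] and Carr and Lee [7] obtain exact hedges from put-call symmetry, which in stochastic volatility models calls for zero correlation and zero carry. For one-dimensional Markov prices there are the calendar spreads of Derman, Ergener and Kani [10] and Andersen, Andreasen and Eliezer [2], and the weak reflection principle [4, 8]. Akahori, Barsotti and Imamura [1] treat uniformly elliptic diffusions in several dimensions under a smallness condition, but their hedging payoffs depend on all state variables.

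With correlated stochastic volatility, the hedge must have the right value for every hitting time and every volatility at that time. Toft and Xuan [21] document how calendar spreads fail, and Fink [11] adds strikes to match finitely many volatility states. Giese and Maruhn [12] compute the cheapest static super-hedge instead. Maruhn and Sachs [16] turn this into a semi-infinite program and make it robust against parameter changes. In their example ten calls super-replicate an option worth 1.60% of spot at a cost of 1.80%. Bounds that use no model, or only beliefs about the skew, are given in [5, 18]. None of these works decides whether the premium is caused by the finite list of instruments or by static hedging itself.

We answer this question for lognormal-type models with negative correlation, and the answer depends on the side of the barrier.

- For down barriers, the limiting premium is zero in the whole class (Theorem 2.4).
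- For up barriers, it is zero in the Gaussian log-volatility models of Example 2.2 (Theorem 2.5).
- For up barriers it can be positive, even with one factor, known parameters and zero interest rate (Theorem 2.6).

The first result exploits the heavy left tail of the log-price, through which far out-of-the-money puts reveal the volatility at the hitting time. We extract this information with the maximal-term device of Wiman–Valiron theory [13]. The second result rests on a division lemma for the pricing operator, proved by moving volatility into the complex plane. The third comes from a zero of the corresponding divisor. The formulation by hitting scenarios and the idea of applying Mizohata's theorem in this context are taken from [16].

Section 2 states the results and reduces the positive ones to a uniqueness theorem. Sections 3 and 4 prove that theorem for down and up barriers. Section 5 contains the counterexample.

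**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They never depend on the large parameter $\lambda$, and $o(\cdot)$ refers to $\lambda\to\infty$. We write $\bar\rho=\sqrt{1-\rho^2}$ and $\langle m,h\rangle=\int h\,dm$.

## 2. Static Super-Replication with All Strikes and Maturities

### 2.1. The Model and the Results

We normalize the volatility factor to have unit diffusion coefficient.

**Assumption 2.1.** *Under the pricing measure $Q$,*
$$dS_t=rS_t\,dt+\sigma(Y_t)S_t\,dW^1_t,\qquad dY_t=\alpha(Y_t)\,dt+dW^2_t ,$$
*where $r\ge0$ and the Brownian motions have correlation $\rho\in(-1,0)$. The functions $\alpha$ and $\sigma>0$ are smooth on $\mathbb R$, and*
$$|\sigma'|\le C\sigma,\qquad \sigma'(y)\ge c\sigma(y)\ \text{ for } |y|\ge C,\qquad -C(1+|y|)\le\alpha(y)\le C\big(1+\sigma(y)^{-2}\big).$$

Put $z(y)=\int_{-\infty}^y\sigma$ and $A_t=\int_0^t\sigma(Y_s)^2ds$. The function $z$ is comparable to $\sigma$, and $Y$ does not explode.

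**Example 2.2.** We call the model *Gaussian* if $\sigma(y)=e^{\xi y}$ and $\alpha(y)=a_0-\kappa y$, with $\xi>0$ and $\kappa\ge0$. This covers the lognormal SABR, Hull–White and Scott models. The assumption also admits the GARCH diffusion, in which $\sigma=e^{\xi y}$ and $\alpha$ is an increasing affine function of $\sigma^{-2}$. It excludes the Heston and Stein–Stein models.

Fix a maturity $T$, a barrier $D\ne S_0$ with hitting time $\tau$, and a continuous payoff $f:[0,\infty)\to[0,\infty)$ of at most linear growth. The knock-out option has price
$$V=e^{-rT}E\big[f(S_T)1_{\{\tau>T\}}\big].$$

**Definition 2.3.** *A static portfolio consists of a bond position and finitely many calls and puts with maturities at most $T$. Options maturing before $T$ must be calls with strike at least $D$ if $D>S_0$, and puts with strike at most $D$ if $D<S_0$. The portfolio is liquidated at model prices at time $\tau\wedge T$, and the proceeds are held in the bond. We denote by $V^*$ the infimum of the costs of static portfolios whose terminal value is almost surely at least $f(S_T)1_{\{\tau>T\}}$.*

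For up barriers this is the problem of [16], with the list of calls left free. Optional stopping gives $V^*\ge V$.

**Theorem 2.4.** *Under Assumption 2.1, $V^*=V$ whenever $D<S_0$.*

**Theorem 2.5.** *If in addition the model is Gaussian, then $V^*=V$ also for $D>S_0$.*

**Theorem 2.6.** *Let $-1<\rho<-1/\sqrt2$. There is a model satisfying Assumption 2.1, with $r=0$, $\alpha=0$ and nondecreasing $\sigma$, that has the following property. For all $Y_0$, $T$ and $D>S_0$, there is a strike $K\in(0,D)$ for which the up-and-out call satisfies $V^*>V$. Its payoff is not even an $L^1(Q)$-limit of terminal values of static portfolios.*

For a set $\mathcal P$ of Gaussian parameter vectors $(a_0,\kappa,\xi,\rho)$ containing the true one, let $V^*(\mathcal P)$ be the robust price in the sense of [16]. Here the portfolio must cover $f$ when there is no hit. Its liquidation value must be nonnegative for all hitting times, all $y\in\mathbb R$ and all parameters in $\mathcal P$.

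**Corollary 2.7.** *In a Gaussian model, for either barrier direction, $V^*(\mathcal P)\to V$ as the diameter of $\mathcal P$ tends to zero.*

### 2.2. Reduction to a Uniqueness Problem

Let $X=\log(S/D)$ and let $\mathcal L$ be the generator of $(X,Y)$. We write $Q_y,E_y$ when this process starts from $(0,y)$. Part (a) of the next lemma is a moment bound of the kind found in [14, 15].

**Lemma 2.8.** *Let $0<t_0\le T$ and $\tilde z=\sqrt{1+z^2}$.*

*(a) For each $\beta\in(0,|\rho|)$ there is $p>1$ such that $\exp(pX_t+\beta\tilde z(Y_t)-Ct)$ is a supermartingale. In particular, $e^{-rt}S_t$ is a martingale.*

*(b) For $p>1$ and $t\in[t_0,T]$, we have $E_ye^{pX_t}\ge ce^{cz(y)}$.*

*(c) As $y\to\infty$, $X_t\to-\infty$ in $Q_y$-probability, uniformly in $t\in[t_0,T]$.*

*Proof.* (a) The relative drift of $\exp(pX+\beta\tilde z)$ is bounded above on each half-line $y\le y_0$. As $y\to\infty$, it is at most
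$$\tfrac12\sigma^2\big(p^2-p+2\rho p\beta+\beta^2\big)+C(1+\sigma).$$
The bracket is negative for $p$ near $1$.

(b) Let $E^S$ be expectation under the share measure, where $Y$ has drift $\alpha+\rho\sigma$. By (a) and localization, $E^SX_t=rt+\frac12E^SA_t<\infty$. The drift of $z(Y)$ is at least $-C(1+\sigma^2)$, so
$$E^Sz(Y_s)\ge z(y)-C(1+E^SA_t),\qquad s\le t .$$
Integrating over $s$ and using $z\le C(1+\sigma^2)$ gives $tz(y)\le C(1+E^SA_t)$. Jensen's inequality gives $E_ye^{pX_t}\ge\exp((p-1)E^SX_t)$, and (b) follows.

(c) The lower bound on $\alpha$ implies $\inf_{s\le T}Y_s\to\infty$ in probability. Hence $A_{t_0}\to\infty$. Now use $X_t=rt+B(A_t)-A_t/2$, where $B$ is a Brownian motion. □

Let $O=(-\infty,0)$ for a down barrier and $O=(0,\infty)$ for an up barrier. A finite signed measure $\mu$ on $[0,T]\times\mathbb R$ has the occupation measure
$$q_\mu(F)=\int\mu(dt,dy)\,E_y\int_0^\infty F(t+s,X_s,Y_s)\,ds .$$
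For up barriers we also allow $\mu$ to charge $y=-\infty$, an absorbing state with $\sigma=z=0$.

**Definition 2.9.** *The measure $\mu$ is invisible in $O$ if $\int e^{\beta z}d|\mu|<\infty$ for some $\beta>0$ and the $(t,x)$-marginal of $q_\mu$ vanishes on $[0,T)\times O$.*

**Theorem 2.10.** *Under Assumption 2.1, an invisible measure vanishes on $[0,T)\times\mathbb R$ in each of the following cases:*

*(i) $O=(-\infty,0)$;*

*(ii) $O=(0,\infty)$ and the model is Gaussian.*

*Proof of Theorems 2.4 and 2.5, given Theorem 2.10.* Let $v<V^*$. We show that $v\le V$.

A scenario is either a hit $(t,y)\in[0,T]\times\mathbb R$ or a terminal price in the closed no-hit region. The discounted payoff $g_0$ of the barrier option is a function of the scenario. So are the discounted proceeds $g_1,g_2,\dots$ of the admissible options with rational strike and with maturity rational or equal to $T$.

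For each $n$ there is a finitely supported probability $P_n$ on scenarios with
$$P_n(g_0)\ge v-1/n,\qquad |P_n(g_i)-Eg_i|\le1/n\quad(1\le i\le n).$$
Otherwise we could strictly separate $(v,Eg_1,\dots,Eg_n)$ from the closed convex hull of the vectors $(v',g_1,\dots,g_n)$ with $v'\le g_0$. That hull contains $(V,Eg_1,\dots,Eg_n)$, so the separating functional has a nonzero first coefficient. It would therefore give a super-hedge costing less than $v$.

Let $Q_n$ be the sub-probability obtained by running the model from the hits charged by $P_n$. The calls of maturity $T$ show that the total law of $S_T$, with or without a hit, converges weakly and in first moment to its law under $Q$. Hence
$$v\le e^{-rT}\Big(Ef(S_T)-\limsup_n Q_n[f(S_T)]\Big).\tag{2.1}$$

Fix a level $D'$ strictly beyond $D$, with hitting time $\tau'$. Let $\mu_n$ and $\mu_0$ be the laws of $(\tau',Y_{\tau'})$ on $\{\tau'<T\}$ under $Q_n$ and $Q$. Along a subsequence, $\mu_n\to\mu_\infty$ weakly on $[0,T]\times[-\infty,\infty]$. The limit has three properties.

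First, it does not charge $[0,T)\times\{+\infty\}$. Indeed, by Lemma 2.8(a,c) this mass is at most $E(S_T-N)^+/D'$ for every $N$.

Second, for a down barrier it does not charge $y=-\infty$. Since $r\ge0$, the probability of moving from $D$ to $D'$ before $T$ while $Y\le-L_1$ is uniformly small for large $L_1$. Once $Y\ge-L_1$, the probability of falling below $-L_2$ before $T$ is uniformly small for large $L_2$.

Third, with $p$ from Lemma 2.8(a), truncation and lower semicontinuity give
$$\int_{[0,T)\times\mathbb R}E_y\big[(D'e^{X_{T-t}})^p\big]\,d\mu_\infty\le ES_T^p .$$
The same bound holds for $\mu_0$. By Lemma 2.8(b), both measures have an exponential moment in $z$ on $\{t\le T_1\}$, for each $T_1<T$.

Now let $F$ be continuous with compact support beyond $D'$, and let $T'<T$ be rational. Then $F(S_{T'})$ is a uniform limit of combinations of our options, so
$$\int1_{\{t\le T'\}}E_yF(D'e^{X_{T'-t}})\,d(\mu_n-\mu_0)\to0 .$$
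The integrand is bounded and continuous, and in a Gaussian model it is continuous up to $y=-\infty$. Thus the integral against $\mu_\infty-\mu_0$ is zero, and by continuity this holds for all $T'<T$.

The restriction of $\mu_\infty-\mu_0$ to $\{t\le T_1\}$ is therefore invisible, with horizon $T_1$ and barrier $D'$. Theorem 2.10 gives $\mu_\infty=\mu_0$ on $[0,T)\times\mathbb R$. Since $f\ge0$, it follows that $\liminf Q_n[f(S_T)]\ge E[f(S_T);\tau'<T]$. By (2.1),
$$v\le e^{-rT}E[f(S_T);\tau'\ge T].$$
Finally, $\tau'\downarrow\tau$ almost surely as $D'\to D$, and $Q(\tau=T)=0$. So $v\le V$. □

*Proof of Corollary 2.7.* Suppose $v<V^*(\mathcal P_n)$ and $\operatorname{diam}\mathcal P_n\to0$. Repeat the proof with hits that also carry a parameter in $\mathcal P_n$, used to run the model after the hit. The two tightness arguments are locally uniform in the parameter. Expectations of bounded continuous payoffs are jointly continuous in time, parameter and $y\in[-\infty,\infty)$. Thus $\mu_\infty$ satisfies the same relations at the true parameter, and again $v\le V$. □

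### 2.3. A Criterion in Terms of Transforms

We use two classical facts.

**(S)** If a measure on $[0,\infty)$ has exponentially bounded variation and its Laplace transform is $O(e^{-\theta\lambda})$ as real $\lambda\to\infty$, then it vanishes on $[0,\theta)$. This is a consequence of the Phragmén–Lindelöf principle.

**(U)** Consider a smooth solution of a second-order linear parabolic equation with smooth real coefficients on $(0,\theta)\times\Omega$, where $\Omega$ is open and connected. If it vanishes on $(0,\theta)\times\Omega'$ for a nonempty open $\Omega'\subset\Omega$, then it vanishes identically [17, 20].

Set $m_\lambda(dy)=\int e^{-\lambda t}\mu(dt,dy)$ and
$$R_u\varphi(y)=E_y\int_0^\infty e^{uX_t-\lambda t}\varphi(Y_t)\,dt .$$
Then $LR_u\varphi=-\varphi$, where
$$Lh=\tfrac12h''+bh'+Gh,\qquad b=\alpha+\rho u\sigma,\qquad G=\tfrac12\sigma^2(u^2-u)+ru-\lambda .$$
The adjoint is $L^*\psi=\frac12\psi''-(b\psi)'+G\psi$. We also put $P=b^2+b'-2G$.

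For $\varphi\in C_c^\infty(0,1)$ and $\Phi\in C_c^\infty(\mathbb R)$, let $\hat\Phi(u)=\int e^{-ux}\Phi(x)dx$. Fourier inversion gives
$$I(\lambda):=\int e^{-\lambda t}\Phi(x)\varphi(y)\,dq_\mu=\frac1{2\pi i}\int_{i\mathbb R}\hat\Phi(u)\langle m_\lambda,R_u\varphi\rangle\,du .\tag{2.2}$$

**Lemma 2.11.** *Let $0<\theta\le T$ and let $O'\subset O$ be a nonempty open interval. If $I(\lambda)=O(e^{-\theta\lambda})$ for all such $\varphi$ and all $\Phi\in C_c^\infty(O')$, then $\mu=0$ on $[0,\theta)\times\mathbb R$.*

*Proof.* On $(0,\theta)\times O\times\mathbb R$, the measure $q_\mu$ solves the forward equation and is therefore smooth. By (S) and (U) it vanishes there. For bounded $F$ on $[0,\theta)\times\mathbb R^2$, put
$$U_nF(t,x,y)=E_{t,x,y}\int_t^\theta \exp\Big(-n\int_t^s1_O(X_{s'})\,ds'\Big)F(s,X_s,Y_s)\,ds .$$
The resolvent identity $U_0F=U_nF+U_0(n1_OU_nF)$ shows that $U_0F$ and $U_nF$ have the same $\mu$-integral on $\{x=0\}$. Started from $x=0$ and finite $y$, the process spends positive time in $O$ during every initial interval. So $U_nF\to0$ there, and $\int U_0F\,d\mu=0$. Every smooth $F_1$ with compact support in $[0,\theta)\times\mathbb R^2$ equals $U_0F$ for $F=-(\partial_t+\mathcal L)F_1$. □

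## 3. Down Barriers

This section proves Theorem 2.10(i). Let $\mu$ be invisible in $(-\infty,0)$, with exponent $\beta$. By moving the time origin to the first time in the support of $\mu$, it suffices to prove that $\mu=0$ on $[0,\theta)\times\mathbb R$ for some $\theta>0$.

### 3.1. The Left Tail at an Exponential Time

Let $\mathbf e$ be an independent exponential time of rate $\lambda$. Put $Z=-X_{\mathbf e}$ and $H_\ell=\inf\{t:Y_t\ge\ell\}$. Define $y_\lambda$ by $z(y_\lambda)=2T\lambda/\beta$, so that
$$\int_{y>y_\lambda}e^{\beta z/2}\,d|\mu|\le Ce^{-\lambda T}.\tag{3.1}$$
Finally, let
$$g(R)=Q_{y_\lambda}\big(z(Y_t)^2\ge\sqrt\lambda\, R\ \text{ for some }t<\mathbf e\big).$$

**Lemma 3.1.** *There is $c_0>0$ such that the following hold for large $\lambda$, with $n=c_0\sqrt\lambda$.*

*(a) $Q_y(Z>R)\le R^{-n}$ for $y\le y_\lambda$ and $R\ge\lambda^5$.*

*(b) $Q_y(H_{y'}<\mathbf e)\ge e^{-C\sqrt\lambda(1+y'-y)}$ for $0\le y\le y'=O(\sqrt\lambda)$.*

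*(c) For $\lambda^5\le R\le e^{\sqrt\lambda}$,*
$$g(R)\ge R^{-C\sqrt\lambda},\qquad e^{-C\sqrt\lambda}\le\frac{g(2R)}{g(R)}\le2^{-n},\qquad Q_{y_\lambda}(Z>R)=g(R)e^{O(\sqrt\lambda)} .$$

*Proof.* (a) The function $N=1+x^2+z^4$ satisfies $\mathcal LN\le CN$ and $\sigma|N_x|+|N_y|\le CN$. Hence $\mathcal LN^n\le Cn^2N^n\le\frac\lambda2N^n$ for small $c_0$. This gives $E_y|Z|^{2n}\le2(C\lambda^4)^n$, and Markov's inequality applies.

(b) On $[y-1,y']$ we have $\alpha\ge-C\sqrt\lambda$. If $k$ is a large multiple of $\sqrt\lambda$, the function $e^{k(\cdot-y)}-e^{-k}$ is a subsolution of $\mathcal L-\lambda$ there. It vanishes at $y-1$, so optional stopping gives (b).

(c) Doubling $R$ raises the target level of $Y$ by a bounded amount. So (b) gives the first inequality, and also $g(2R)\ge e^{-C\sqrt\lambda}g(R)$ for all $0<R\le e^{2\sqrt\lambda}$. For small $c_0$, the process $e^{-\lambda t}(1+z(Y_t)^{3n})$ is a supermartingale. This gives $g(2R)/g(R)\le2^{1-3n/2}\le 2^{-n}$.

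For the last assertion, write $Z=A_{\mathbf e}/2-B(A_{\mathbf e})-r\mathbf e$. Outside an event of probability at most $3e^{-R/8}$, we have $r\mathbf e\le R/4$ and $|B(a)|\le(R+a)/4$ for all $a$. Then
$$A_{\mathbf e}\ge8R\ \Longrightarrow\ Z>R\ \Longrightarrow\ A_{\mathbf e}>R .$$
The exceptional probability is negligible compared with $R^{-C\sqrt\lambda}$.

With probability at least $g(CR)\ge e^{-C\sqrt\lambda}g(R)$, the factor reaches before $\mathbf e$ a level $\ell$ such that $\sigma^2\ge8\sqrt\lambda R$ on $[\ell-1,\ell+1]$. On that interval $|\alpha|\le C\sqrt\lambda$. By Girsanov's theorem, with conditional probability at least $e^{-C\sqrt\lambda}$, the factor stays there for a time $\lambda^{-1/2}$ before $\mathbf e$. This proves the lower bound.

Conversely, suppose $z(Y)^2<\sqrt\lambda R$ on $[0,\mathbf e)$. Let $T_i$ be the time from the first passage of $z(Y)^2$ above $2^{-i-1}\sqrt\lambda R$ until $\mathbf e$, or zero if there is no such passage. Then $A_{\mathbf e}\le C\sqrt\lambda R\sum_{i\ge0}2^{-i}T_i$. So $A_{\mathbf e}>R$ forces $T_i>c2^{i/2}\lambda^{-1/2}$ for some $i$. The probability of this is at most
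$$\sum_i g(2^{-i-1}R)\,e^{-c2^{i/2}\sqrt\lambda}\le e^{C\sqrt\lambda}g(R).\qquad\square$$

### 3.2. Recovering Moments from the Tail

With $H=H_{y_\lambda}$, define
$$c_j=\frac1{j!}\int_{y\le y_\lambda}E_y\big[e^{-\lambda H}(-X_H)^j\big]\,m_\lambda(dy).$$
Before $H$ we have $\sigma\le C\lambda$, so $\exp(\pm\lambda^{-2}X_{t\wedge H}-Ct)$ are supermartingales. For $y\le y_\lambda$ this gives
$$E_y\exp\big(\lambda^{-2}|X_{H\wedge\mathbf e}|\big)\le4,\qquad\text{and hence}\qquad|c_j|\le C\lambda^{2j}.\tag{3.2}$$

**Proposition 3.2.** *There is $\theta\in(0,T)$ such that, for each fixed $j$, we have $|c_j|\le e^{-\theta\lambda}$ for all large $\lambda$.*

*Proof.* Fix a small $\delta>0$. Put $s=2\lfloor\delta\sqrt\lambda/2\rfloor$, and let $R$ range over $[e^{\delta\sqrt\lambda},e^{2\delta\sqrt\lambda}]$. By Lemma 3.1(c), $g(R)\ge e^{-C\delta\lambda}$. By Lemma 3.1(a), we can therefore choose $\delta$ so that, for large $\lambda$ and $y\le y_\lambda$,
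$$2s\le n/2,\qquad e^{(\delta-T)\lambda}+E_y\big[Z^{2s};Z>e^{\sqrt\lambda}\big]\le g(R).\tag{3.3}$$

*Step 1: tail integrals.* Let $w_k=E_{y_\lambda}[(Z/R-1)^k;Z>R]/g(R)$. We claim that $w_k=e^{O(\sqrt\lambda)}$ for $0\le k\le2s$. For the lower bound, restrict to $\{Z>2R\}$. For the upper bound, split dyadically and use Lemma 3.1(c) and (3.3).

The sequence $w_k$ is log-convex. Thus, for $s/2\le k\le s$,
$$(w_{s/2}/w_0)^{2/s}\le w_k/w_{k-1}\le(w_{2s}/w_s)^{1/s},$$
and both bounds lie between positive constants depending on $\delta$. Put
$$J_j=E_{y_\lambda}\big[(Z-R)^{s-j};Z>R\big]/(s-j)!,\qquad x=s/R .$$
We obtain a constant $K_0=K_0(\delta)\ge1$ with
$$J_j=R^{s-j}g(R)e^{o(\lambda)}\quad(j\le s),\qquad \frac x{K_0}\le\frac{J_{j+1}}{J_j}\le K_0x\quad(j<s/2).\tag{3.4}$$

*Step 2: a cancellation.* Let $F(v)=(v-R)_+^s/s!$. Invisibility gives
$$\Big|\int E_yF_1(Z)\,m_\lambda(dy)\Big|\le Ce^{-\lambda T}\sup|F_1|$$
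for every bounded $F_1$ vanishing on $(-\infty,0]$. Apply this to $F1_{\{v\le e^{\sqrt\lambda}\}}$, which is at most $e^{\delta\lambda}$. With (3.1) and (3.3) we get
$$\Big|\int_{y\le y_\lambda}E_yF(Z)\,m_\lambda(dy)\Big|\le Cg(R).$$

The strong Markov property gives
$$E_yF(Z)=E_y[F(Z);\mathbf e\le H]+E_y[e^{-\lambda H}\Psi(-X_H)],\qquad\Psi(v)=E_{y_\lambda}F(v+Z).$$
By Taylor's formula,
$$\Big|\Psi(v)-\sum_{j<s}\frac{v^j}{j!}J_j\Big|\le\frac{|v|^s}{s!}\,Q_{y_\lambda}(Z>R-|v|).$$
By (3.2), the term with $\mathbf e\le H$ and the remainder on $\{|X_H|>R/2\}$ contribute at most $C(2\lambda^2)^se^{-R/(4\lambda^2)}\le g(R)$. The rest of the remainder is at most $e^{o(\lambda)}g(R)$. Bounding the terms with $j>s/2$ by (3.2) and (3.4), we arrive at
$$\Big|\sum_{j\le s/2}c_jJ_j\Big|\le e^{o(\lambda)}R^{s/2}g(R).\tag{3.5}$$

*Step 3: one term dominates.* Suppose $|c_{j_0}|>e^{-\theta\lambda}$ for a fixed $j_0$ and arbitrarily large $\lambda$. The function
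$$\log x\longmapsto\max_{j\le s/2}\log(|c_j|x^j)$$
is convex and piecewise linear, with integer slopes, on an interval of length $\delta\sqrt\lambda$. A maximizing index $j$ satisfies $C(\lambda^2x)^j\ge e^{-\theta\lambda}x^{j_0}$, so $j\le3\theta\sqrt\lambda/\delta$.

If $\theta$ is small in terms of $\delta$ and $K_0$, some linear piece therefore has length at least $2\log(4K_0)$. Take $R$ corresponding to its midpoint, and let $j$ be its slope. Then $|c_i|x^i\le(4K_0)^{-|i-j|}|c_j|x^j$ for all $i\le s/2$. By (3.4), $|c_i|J_i\le4^{-|i-j|}|c_j|J_j$. Hence the left side of (3.5) is at least
$$\tfrac13|c_j|J_j\ge\tfrac13|c_{j_0}|J_{j_0}\ge e^{-\theta\lambda-o(\lambda)}R^sg(R).$$
Since $R^{s/2}\ge e^{\delta^2\lambda/2-o(\lambda)}$, this contradicts (3.5) once $\theta<\delta^2/2$. The choice of $\theta$ did not depend on $j_0$. □

### 3.3. From the Moments to the Measure

Proposition 3.2 concerns the point $u=0$. The sign of the correlation lets us carry this information along the negative axis.

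**Lemma 3.3.** *There is $\varepsilon\in(0,1)$ with the following property. Let $u\in\Sigma:=\{\operatorname{Re}u\le\varepsilon,\ |\operatorname{Im}u|\le\varepsilon\}$, $\lambda\in\mathbb C$ and $\Lambda=2+\sqrt{|\lambda|+|u|}$. If $Lh=0$ on $[\ell,\infty)$ with $\ell\le1$, then on this interval*
$$|h(y)|\le\big(|h(\ell)|+|h'(\ell)|\big)\exp\Big(\tfrac\beta2z(y)+C\Lambda(\log\Lambda+|\ell|)+C\ell^2\Big).$$

*Proof.* Put $a=\max(-\operatorname{Re}u,0)$, $\omega^2=(a^2+a+\varepsilon)\sigma^2+\Lambda^2$ and $\mathcal N=|h'|^2+\omega^2|h|^2$. The equation gives
$$\mathcal N'\le\Big(4(\operatorname{Re}b)^-+\frac{|\omega^2-2G|}\omega+\frac{2|\omega'|}\omega\Big)\mathcal N .$$
Because $\rho<0$, we have $(\operatorname{Re}b)^-\le\varepsilon\sigma+C(1+|y|)$. Also $|\omega^2-2G|\le C\varepsilon(1+a)\sigma^2+C\Lambda^2$. The bracket is therefore at most $C(\sqrt\varepsilon\,\sigma+\Lambda+|y|)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ small and integrate, using $\Lambda y+y^2\le\sqrt\varepsilon\,z(y)+C_\varepsilon\Lambda\log\Lambda$ for $y\ge0$. □

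For $y\le\ell$, put $\chi_\ell(y)=E_y[e^{uX_{H_\ell}-\lambda H_\ell}]$. This is holomorphic in $(\lambda,u)$ and bounded by $1$ as long as, with $a=\operatorname{Re}u$,
$$\sup_{y\le\ell}\tfrac12\sigma(y)^2(a^2-a)+ra<\operatorname{Re}\lambda .\tag{3.6}$$
It solves $L\chi_\ell=0$, and we extend it to $\mathbb R$ as a solution. Put $M_\ell(\lambda,u)=\langle m_\lambda,\chi_\ell\rangle$.

For $\ell\le0$, the equation and interpolation on $[\ell-1,\ell]$ give $|\chi_\ell'(\ell)|\le C\Lambda^4e^{C|\ell|}$. By Lemma 3.3, for $u\in\Sigma$ and $\operatorname{Re}\lambda>0$ satisfying (3.6),
$$|M_\ell(\lambda,u)|\le\exp\big(C\Lambda(\log\Lambda+|\ell|)+C\ell^2\big).\tag{3.7}$$

Now fix $\gamma\in(0,1]$. For large real $\lambda_*$, set $U=\gamma\lambda_*$ and choose $\ell<0$ with $\sigma(\ell)^2=c_1/U$. Here $c_1$ is a small constant independent of $\gamma$. Then $|\ell|\le C\log U$, and (3.6) holds for $\operatorname{Re}\lambda\ge\lambda_*/2$ and $-U-1\le a\le1$.

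**Lemma 3.4.** *Uniformly in $u\in\Sigma$ with $\operatorname{Re}u\ge-U$, we have $|M_\ell(\lambda_*,u)|\le e^{-\theta\lambda_*/2+o(\lambda_*)}$.*

*Proof.* Let $M$ be holomorphic on $\operatorname{Re}\lambda\ge\lambda_1\ge1$ with $|M|\le C_0e^{|\lambda|^{3/4}}$, and define
$$\check M(t)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\lambda_1}e^{\lambda t-\lambda^{4/5}}M(\lambda)\,d\lambda .$$
This function vanishes for $t<0$, is bounded by $CC_0e^{\lambda_1t}$, and has Laplace transform $e^{-\lambda^{4/5}}M$. By (S), it vanishes for $t<\theta$ if and only if $|M(\lambda)|\le e^{-\theta\lambda+o(\lambda)}$ for real $\lambda$. In that case
$$|M(2\lambda_1)|\le CC_0\exp\big((2\lambda_1)^{4/5}-\theta\lambda_1\big).\tag{3.8}$$

Near $u=0$, the strong Markov property gives $\chi_0=\chi_{y_\lambda}/\chi_{y_\lambda}(0)$. At $u=0$ the denominator is at least $e^{-C\sqrt\lambda\log\lambda}$, by Lemma 3.1(b). By (3.2), each fixed Taylor coefficient of its reciprocal is thus at most $e^{o(\lambda)}$.

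The Taylor coefficients of $\int_{y\le y_\lambda}\chi_{y_\lambda}dm_\lambda$ are $(-1)^jc_j$. The region $y>y_\lambda$ contributes at most $e^{-\lambda T+o(\lambda)}$ to $M_0$, by Lemma 3.3 and (3.1). So Proposition 3.2 bounds every Taylor coefficient of $M_0(\lambda,\cdot)$ at $0$ by $e^{-\theta\lambda+o(\lambda)}$. It follows that $\check M_0(t,u)=0$ for $t<\theta$ and $|u|<\varepsilon$.

For these $u$ we have $M_\ell=\chi_\ell(0)M_0$, and $|\chi_\ell(0)|\le e^{o(\lambda)}$ for fixed $\ell$. Hence $\check M_\ell(t,u)=0$ for $t<\theta$. Analytic continuation in $u$ extends this to $\Sigma\cap\{\operatorname{Re}u\ge-U\}$. Apply (3.8) with $\lambda_1=\lambda_*/2$. By (3.7), $C_0$ can be chosen independently of $\lambda_*$ and $u$. □

From now on we write $\lambda$ for $\lambda_*$.

**Lemma 3.5.** *For $\varphi\in C_c^\infty(0,1)$, the function $R_u\varphi(y)$ continues holomorphically to $-U\le\operatorname{Re}u\le0$, $\operatorname{Im}u\ne0$, and there*
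$$|R_u\varphi(y)|\le C_\varphi\frac{|u|}{|\operatorname{Im}u|}\,e^{CU+C(y^+)^2}.$$
*The constant $C$ is independent of $\gamma$ and $\varphi$.*

*Proof.* Consider $Lh=-\varphi$ on $(-N,N)$ with zero boundary values. The function $F=he^{\int_0^yb}$ satisfies $-F''+PF=2\varphi e^{\int_0^yb}$. Here
$$P=\alpha^2+\alpha'+2\lambda+uP_1-\bar\rho^2u^2\sigma^2,$$
with $P_1$ real. Multiply by $\bar F/u$, integrate, and take imaginary parts. The term $P_1$ drops out and the remaining terms have the same sign. Hence
$$\|F'-\alpha F\|_2^2+2\lambda\|F\|_2^2\le C_\varphi\frac{|u|}{|\operatorname{Im}u|}e^{CU}\|F\|_2 .$$
In particular the boundary value problem is uniquely solvable, and its solution is holomorphic in $u$.

We have $h=e^{-\rho u(z-z(0))}\,Fe^{-\int_0^y\alpha}$. The first factor has modulus at most $e^{CU}$ for $\operatorname{Re}u\le0$. Moreover $-\int_0^y\alpha\le CU+C(y^+)^2$ for $y\ge\ell$, because $\sigma(\ell)^{-2}=U/c_1$. Sobolev's inequality on unit intervals, applied to $Fe^{-\int_0^y\alpha}$, gives the stated bound for $h$ on $y\ge\ell$. For $y\le\ell$, the Feynman–Kac formula and (3.6) give $|h(y)|\le|h(\ell)|$.

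The bounds are uniform in $N$. They extend to $-U-1\le\operatorname{Re}u\le1$ with an extra factor $e^{z(y)}$. For imaginary $u$, we have $h\to R_u\varphi$ as $N\to\infty$. Vitali's theorem completes the proof. □

*Proof of Theorem 2.10(i).* Let $\Phi$ be supported in $(-\infty,-x_0)$. Then $|\hat\Phi(u)|\le C_\Phi e^{x_0\operatorname{Re}u}(1+|u|)^{-3}$ for $\operatorname{Re}u\le0$. By Lemma 3.5, we may move the contour in (2.2) to the line $\operatorname{Re}u=-U$, with a detour along the other three sides of the rectangle $[-U,0]+i[-\varepsilon,\varepsilon]$. On these sides,
$$\langle m_\lambda,R_u\varphi\rangle=R_u\varphi(\ell)\,M_\ell(\lambda,u)+\langle m_\lambda,h_\varphi\rangle ,$$
where $Lh_\varphi=-\varphi$ and $h_\varphi=0$ on $(-\infty,0]$.

The first term is controlled by Lemmas 3.4 and 3.5, and by $|R_u\varphi|\le C_\varphi$ on the imaginary axis. The second is holomorphic in the rectangle. Gronwall's inequality on $[0,1]$ and Lemma 3.3 bound it by $e^{CU+o(\lambda)}$, and we move its integral to the left side of the rectangle. Altogether,
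$$|I(\lambda)|\le e^{C_1U+o(\lambda)}\big(e^{-x_0U}+e^{-\theta\lambda/2}\big),$$
with $C_1$ independent of $\gamma,\varphi,\Phi$. Take $x_0=C_1+1$ and $\gamma\le\theta/(4C_1)$, and apply Lemma 2.11. □

## 4. Up Barriers

### 4.1. Two Facts on Differential Equations

Both parts of the next lemma are standard; for (b) see [9].

**Lemma 4.1.** *(a) Let $P$ be $C^1$ on a left half-line, with $|\arg P|\le\pi-c$, $|P'|\le C|P|$ and $\inf|P|$ sufficiently large. Then $w'+w^2=P$ has a solution with $|w-\sqrt P|\le C'$. This solution inherits holomorphic dependence on parameters. It is holomorphic in a left half-strip if $P$ is holomorphic and satisfies the hypotheses there.*

*(b) Let $\mathsf A(s)$ range over a compact set of matrices whose eigenvalues have negative real parts. If $|\mathsf A'|+|\mathsf B|$ is uniformly small enough, then solutions of $x'=(\mathsf A+\mathsf B)x$ satisfy $|x(s)|\le Ce^{-cs}|x(0)|$ for $s\ge0$.*

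*Proof.* (a) The difference $d=w-\sqrt P$ obeys
$$d'=-2\sqrt P\,d-d^2-P'/(2\sqrt P).$$
So a fixed disc $|d|\le C'$ is forward invariant, and solutions in it approach each other exponentially. Define $w(\eta)$ as the uniform limit of the solutions started with $d=0$ at $\eta-n$, as $n\to\infty$.

(b) Use the Lyapunov function $x^*\big(\int_0^\infty e^{t\mathsf A^*}e^{t\mathsf A}dt\big)x$. □

If $w'+w^2=P$, then $\psi=\exp\int(b+w)$ solves $L^*\psi=0$. Its growth will be governed by the equation
$$\vartheta^2+2kv\vartheta+v^2-1=0,\qquad\operatorname{Re}k>0 .\tag{4.1}$$
For positive $v\ne1$ there is no purely imaginary root. By continuity, the root
$$\vartheta(v)=-kv+\sqrt{k^2v^2+1-v^2}$$
has positive real part for $v<1$, and both roots have negative real part for $v>1$. Near $v=1$ we have $\vartheta(v)=-(v-1)/k+O((v-1)^2)$.

### 4.2. Division by the Pricing Operator

Assume now that the model is Gaussian. Fix $p>1$, put $U=\gamma\lambda$, and let
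$$\mathcal R=\{p\le\operatorname{Re}u\le U,\ \bar\rho\,|\operatorname{Im}u|\le U\}.$$
The following result replaces a claim on volatility by a claim on the stock alone, modulo the range of $L$.

**Proposition 4.2.** *Let $\gamma$ be small, $\lambda$ large and $\varphi\in C_c^\infty(0,1)$. For $u\in\mathcal R$ there are a number $c(u)$ and a function $h(\cdot\,;u)$ on $\mathbb R$, both holomorphic in $u$, such that*
$$\varphi=c(u)-Lh,\qquad|c(u)|+\sup_y|h(y;u)|\le e^{C_1U+o(\lambda)} .$$
*The constant $C_1$ is independent of $\gamma$ and $\varphi$.*

*Proof.* The coefficients of $L$ are entire in $y$. With principal branches, define
$$\zeta=\sqrt{2(\lambda-ru)},\qquad e^{\xi y_*}=\frac\zeta{\sqrt u\sqrt{u-1}},\qquad k=|\rho|\sqrt{\frac u{u-1}} .$$
Then $|\zeta|\asymp\sqrt\lambda$, $|\arg\zeta|\le C\gamma$, $|y_*|\le C\log\lambda$ and $|\xi\operatorname{Im}y_*|\le2\pi/3$. Both $k$ and $k^2$ stay in a compact subset of the open right half-plane. In the variables $\eta=y-y_*$ and $v=e^{\xi\eta}$,
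$$b=\alpha-k\zeta v,\qquad G=\tfrac12\zeta^2(v^2-1),\qquad\alpha=-\kappa\eta+O(\log\lambda).$$

*Step 1: a solution of $Lh_\infty=-1$ bounded at $+\infty$.* With $\mathsf D=\xi\zeta^{-1}\partial_v$, the equation becomes
$$(\mathsf D-\omega_+)(\mathsf D-\omega_-)h_\infty=\frac{h_\infty-2\zeta^{-2}}{v^2}-\frac{\xi+2\alpha}{\zeta v}\,\mathsf Dh_\infty .$$
Here $\omega_++\omega_-=2k$ and $\omega_+\omega_-=1$, so $\operatorname{Re}(\zeta\omega_\pm)\ge c|\zeta|$ for small $\gamma$.

The domain $\mathcal V=\{v:\operatorname{dist}(v,(-\infty,0])>K_1\}$ is invariant under positive translations. On bounded holomorphic functions on $\mathcal V$, each factor has the uniformly bounded right inverse
$$F\longmapsto-\frac\zeta\xi\int_0^\infty e^{-\zeta\omega_\pm t/\xi}F(v+t)\,dt .$$
For a large fixed $K_1$, the contraction principle gives a solution with $|h_\infty|+|\mathsf Dh_\infty|\le C$ on $\mathcal V$. It is holomorphic in $u$ and extends to an entire solution in $y$. The bound applies for $|v|\ge2K_1$, both when $\eta$ is real and when $y$ is real.

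*Step 2: an adjoint solution with nonzero integral.* For bounded $v$,
$$P/\zeta^2=(\alpha/\zeta-kv)^2+1-v^2+O(|\zeta|^{-1}).$$
Let $\mathcal S=\{\operatorname{Re}\eta\le-K_2,\ |\operatorname{Im}\eta|\le\pi/\xi\}$, with $K_2$ large and fixed. On $\mathcal S$, $v$ is small and $\alpha=\kappa|\operatorname{Re}\eta|+O(\log\lambda)$. On a real interval $[-K_2,\eta_0]$ with $\eta_0>0$ small, $P/\zeta^2$ is close to the segment from $1$ to $k^2$. So Lemma 4.1(a) applies on $\mathcal S$ and on $(-\infty,\eta_0]$.

Let $\psi=\exp\int_0^\eta(b+w)$, continued as an entire solution of $L^*\psi=0$. Then
$$\operatorname{Re}\frac{\psi'}\psi\ge c|\zeta|\ \text{ on }\mathcal S,\qquad\frac{\psi'}\psi=\zeta\vartheta(v)+O(\log\lambda)\ \text{ on }[-K_2,\eta_0].\tag{4.2}$$

For real $\eta\ge\eta_0$, the vector $x=(\psi,\psi'/(\zeta v))$ satisfies, uniformly,
$$x'=\zeta v\left[\begin{pmatrix}0&1\\v^{-2}-1&-2k\end{pmatrix}+o(1)\right]x .\tag{4.3}$$
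The eigenvalues of the matrix are the roots of (4.1) divided by $v$. They tend to $-\omega_\pm$ as $v\to\infty$. Lemma 4.1(b), in the time variable $|\zeta|v/\xi$, gives
$$|x|\le C|\psi(\eta_0)|\exp\big(-c|\zeta|(v-e^{\xi\eta_0})\big).$$

Thus on the real $\eta$-axis, $\psi$ is exponentially small and integrable outside any fixed neighbourhood of $0$. Near $0$, by (4.2),
$$\log\psi=-\frac{\xi\zeta\eta^2}{2k}+O\big(|\zeta||\eta|^3+|\eta|\log\lambda\big).$$
Since $\operatorname{Re}(\zeta/k)\ge c|\zeta|$, Laplace's method gives, uniformly on $\mathcal R$,
$$N:=\int_{\mathbb R}\psi\,d\eta=(1+o(1))\sqrt{2\pi k/(\xi\zeta)} .\tag{4.4}$$

*Step 3: the division.* Let $h_\varphi$ now be the solution of $Lh_\varphi=-\varphi$ on the real $y$-axis that vanishes for $y\ge1$. Set
$$c(u)=N^{-1}\int_0^1\varphi\psi\,dy,\qquad h=h_\varphi-c(u)h_\infty .$$
Then $Lh=c(u)-\varphi$. Put
$$y_1=\min(0,\operatorname{Re}y_*-K_2),\qquad y_2=\max\big(1,\operatorname{Re}y_*+\xi^{-1}\log(2K_1)\big).$$
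Apply Gronwall's inequality on $[y_1,y_2]$ and on the vertical segment from $y_*$ to $\operatorname{Re}y_*$, dividing derivatives by the weight $\sqrt\lambda+|u\sigma|$. Solutions change by at most a factor
$$\exp\Big(C\int(\sqrt\lambda+|u\sigma|)\,|dy|\Big)\le e^{CU+o(\lambda)} .$$
With (4.4) and Step 1, this gives the required bound for $c(u)$, and for $h$ on $[y_1,\infty)$.

It remains to treat $y\le y_1$. The expression $\mathcal W[h]=\frac12\psi h'+(b\psi-\frac12\psi')h$ has derivative $\psi Lh$. So $\mathcal W[h_\infty]+\int_{-\infty}^\eta\psi$ is constant, where the integral starts at the left end of $\mathcal S$. Letting real $\eta\to\infty$ identifies the constant as $N$. For $y\le0$ we also have $\mathcal W[h_\varphi]=c(u)N$. Consequently, for $y\le y_1$,
$$h'=(w-b)h+2c(u)\,\psi^{-1}\int_{-\infty}^y\psi .$$

The last term is $O(|c(u)|)$ by (4.2). On $\mathcal S$, the quantity $\sqrt P-b=(b'-2G)/(\sqrt P+b)$ has positive real part, so $\operatorname{Re}(w-b)\ge-C$. Hence $h=O(e^{C|y|})$ as $y\to-\infty$, with $C$ independent of $\lambda$.

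On $(-\infty,y_1]$, the quantity $\sigma^2|u|^2+r|u|$ is at most a small multiple of $\lambda$. By the Cauchy–Schwarz inequality, the growth of $h$ is then mild enough for the Feynman–Kac formula stopped at $H_{y_1}$. That formula yields $|h(y)|\le|h(y_1)|+|c(u)|$. □

*Proof of Theorem 2.10(ii).* We may assume $\beta<|\rho|$. Choose $p>1$ strictly below the exponent provided by Lemma 2.8(a). Conditioning on $W^2$, as in [19], replaces $e^{uX_t}$ by
$$\mathcal E_t=\exp\Big(\rho u\int_0^t\sigma\,dW^2+\tfrac12(\bar\rho^2u^2-u)A_t+rut\Big).$$
With $a=\operatorname{Re}u$, its modulus is a positive local martingale times
$$\exp\Big(\tfrac12\big(a^2-a-\bar\rho^2(\operatorname{Im}u)^2\big)A_t+rat\Big).$$
Together with Lemma 2.8(a), this gives $E_y|\mathcal E_t|\le Ce^{\beta z(y)+(C+rU)t}$ on
$$\mathcal D=\{0\le a\le p\}\cup\{0\le a\le U,\ \bar\rho\,|\operatorname{Im}u|\ge U\}.$$
For small $\gamma$, both $R_u\varphi$ and $R_u1$ therefore continue holomorphically to $\mathcal D$. Splitting the time integral at $T$ gives
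$$\langle m_\lambda,R_u1\rangle=\Gamma(u)+O\big(e^{-(\lambda-rU)T}\big).$$
By invisibility, $\Gamma$ is the transform of a measure of variation at most $C$ on $\{x\le0\}$. So it is bounded and holomorphic in the whole right half-plane.

On the three sides of $\mathcal R$ that lie in $\mathcal D$, the same bounds show that $\mathcal E$, stopped before any fixed time, is bounded in $L^{1+\epsilon}$ for some $\epsilon>0$. Itô's formula and Proposition 4.2 then give
$$R_u\varphi=h+c(u)R_u1 .$$
At $y=-\infty$ this identity holds with $h=-c(u)/(\lambda-ru)$.

Let $\Phi$ be supported in $(x_0,\infty)$. Move the contour in (2.2) to the right boundary of $\mathcal D$. On the three sides of $\mathcal R$, replace $\langle m_\lambda,R_u\varphi\rangle$ by $\langle m_\lambda,h\rangle+c(u)\Gamma(u)$. This function is holomorphic in $\mathcal R$, so its integral can be moved to $\operatorname{Re}u=U$. We obtain
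$$|I(\lambda)|\le e^{C_1U+o(\lambda)}\big(e^{-x_0U}+e^{-(\lambda-rU)T}\big).$$
Given $\theta<T$, choose first $\gamma$ small and then $x_0$ large. Then $I(\lambda)=O(e^{-\theta\lambda})$, and Lemma 2.11 applies. □

## 5. An Example with a Positive Premium

We prove Theorem 2.6. Let $r=0$, $\alpha=0$ and $|\rho|>\bar\rho$. Choose a smooth nondecreasing $\sigma$ with
$$\{\sigma=1\}=[0,1],\qquad\sigma(y)=e^y\quad\text{for }y\notin(-1,2).$$
Assumption 2.1 holds. Put $d(y)=\sigma(y)+|y|$.

### 5.1. A Solution That Standard Options Cannot See

**Lemma 5.1.** *The forward equation $\partial_tq=\mathcal L^*q$ has a smooth real solution on $\mathbb R^3$ that vanishes for $t\le0$ and satisfies $\int q\,dy=0$. For $0<t\le1$ and $x\ge-2$,*
$$|q|+|\nabla_{x,y} q|\le Ce^{-3x}\exp\big(-c(d(y)-C)_+^2/t\big).\tag{5.1}$$
*For no $t_0>0$ does $q$ vanish identically on $(0,t_0)\times(0,\infty)\times\mathbb R$.*

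*Proof.* Let $\operatorname{Re}\lambda$ be large and $\zeta=\sqrt{2\lambda}$, so that $|\arg\zeta|\le\pi/4$. Put $u=\zeta+\frac12+a$, where $|a-2\pi i\rho|\le|\rho|$. Fix $y_+$ with $1<\sigma(y_+)<1/\bar\rho$. On $(-\infty,y_+]$ we have
$$P=\zeta^2\big(1-\bar\rho^2\sigma^2+O(|\zeta|^{-1})\big).$$
Lemma 4.1(a) gives a solution of $L^*\psi=0$, holomorphic in $(\lambda,a)$, with $\psi(0)=1$ and
$$\psi'/\psi=\zeta\vartheta(\sigma)+O(1)\qquad(y\le y_+).$$
Here $k=|\rho|$ in (4.1). Thus $\vartheta(\sigma)$ is positive for $y<0$, zero on $[0,1]$ and negative on $(1,y_+]$.

On $[0,1]$ the function $P$ is constant, so $w-\sqrt P\to0$ boundedly on $(0,1]$ as $|\lambda|\to\infty$. There also $b+\sqrt P=-2G/(\sqrt P-b)\to a/\rho$.

For $y\ge y_+$ we use (4.3) with $v=\sigma$. Its matrix has eigenvalues $-|\rho|\pm\sqrt{\sigma^{-2}-\bar\rho^2}$. Because $|\rho|>\bar\rho$, their real parts remain uniformly negative after rotation by any angle of size at most $\pi/4$. So Lemma 4.1(b) applies in the time variable $|\zeta|z(y)$. Altogether,
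$$|\psi|+|\psi'|\le C|\zeta|\,e^{-c|\zeta|(d(y)-C)_+},\qquad\int_{\mathbb R}\psi\,dy\longrightarrow\int_0^1e^{ay/\rho}dy ,$$
uniformly as $|\lambda|\to\infty$.

The limit has exactly one zero in our disc, and it is simple. By Rouché's theorem there is a holomorphic choice $a=a(\lambda)$ on a half-plane $\operatorname{Re}\lambda\ge\lambda_0$ for which $\int\psi\,dy=0$. With this choice, set
$$q(t,x,y)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\lambda_1}e^{\lambda t-\lambda^{3/4}-ux}\,\psi(y)\,d\lambda .$$
The integral is independent of $\lambda_1\ge\lambda_0$, solves the forward equation and has zero $y$-integral. Letting $\lambda_1\to\infty$ shows that it vanishes for $t\le0$.

For $x\ge-2$, the function $q$ and its spatial gradient are bounded by
$$C\exp\big(-3x+\lambda_1t-c\sqrt{\lambda_1}(d-C)_+\big).$$
Optimizing over $\lambda_1$ gives (5.1).

Finally, the Laplace transform of $q(\cdot,1,0)$ is $e^{-\lambda^{3/4}-u}$, which does not decay exponentially. So the real or the imaginary part of $q$ has all the stated properties. □

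### 5.2. An Equivalent Measure with the Same Static Prices

*Proof of Theorem 2.6.* Let $\mathfrak p(t,x,y)$ be the density of $(X_t,Y_t)$ on $\{t<\tau\}$. It is a smooth positive solution of the forward equation in $\{t>0,\ x<0\}$. We claim that
$$\mathfrak p\ge e^{-C(1+d(y)^2)}\qquad\text{for }T/2\le t\le T,\ -2\le x\le-1 .\tag{5.2}$$

Near a point of height $y'$, rescale $x$ by $\sigma(y')$. The equation becomes uniformly parabolic, with lower-order coefficients $O(1+\sigma(y'))$. For $y'$ between $0$ and $y$, the parabolic Harnack inequality [3] therefore holds with a uniform constant on cylinders of radius $c/(1+d(y))$. A chain of at most $C(1+d(y)^2)$ such cylinders joins $(x,0)$ to $(x,y)$ inside $\{x<0\}$. For small $c$ it takes time less than $T/4$. This proves (5.2).

Let $\chi(x)$ be smooth, equal to $0$ for $x\le-2$ and to $1$ for $x\ge-1$. Put
$$\nu=(\partial_t-\mathcal L^*)(\chi q).$$
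Then $\nu$ is supported in $\{t\ge0,\ -2\le x\le-1\}$, and $|\nu|\le C(1+\sigma^2)(|q|+|\nabla_{x,y} q|)$. For $t\le1$ and continuous $F$ with $|F|\le C(1+e^x)$, Duhamel's formula reads
$$\int F\chi q(t)\,dx\,dy=\int_0^t\!\!\int\nu(s,x,y)\,E_{x,y}F(X_{t-s},Y_{t-s})\,dx\,dy\,ds .\tag{5.3}$$
To justify it, cut off $\chi q$ at infinity and use (5.1) to remove the cutoff.

By (5.1) and (5.2), there is $t_0\in(0,\min(1,T/2)]$ such that, for each $t_1\in(0,t_0]$, the random variable
$$\Xi=\int_0^{\tau\wedge T}\frac{\nu(t-T+t_1,X_t,Y_t)}{\mathfrak p(t,X_t,Y_t)}\,dt$$
is bounded.

Let $M$ be the price process of the bond or of an admissible option, with payoff $F(X_{T'})$. It is a martingale, so
$$E[\Xi M_{\tau\wedge T}]=E\int_0^{\tau\wedge T}\frac\nu{\mathfrak p}\,M_t\,dt .$$
An option that matures before $\tau\wedge T$ expires worthless. By (5.3), the last expectation equals
$$\int F(x)\chi(x)\,q(T'-T+t_1,x,y)\,dx\,dy=0 .$$
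Thus $\Xi$ is orthogonal to the terminal value of every static portfolio.

The same calculation for the up-and-out call gives
$$\Delta(t_1,K):=E\big[\Xi\,(S_T-K)^+1_{\{\tau>T\}}\big]=\int_0^{t_1}\!\!\int\nu\,E_{x,y}\big[(S_{t_1-s}-K)^+;\tau>t_1-s\big]\,dx\,dy\,ds .$$

Suppose that $\Delta(t_1,K)=0$ for all $t_1\le t_0$ and $K\in(0,D)$. Start the process according to the signed measure $\nu$. At every time up to $t_0$, the part that has not yet hit $x=0$ then has zero $x$-marginal. By (5.3) the total has zero $x$-marginal too. Hence so does the part that has hit.

Let $\mu$ be the signed law of the hitting time and of the factor at that time, restricted to times up to $t_0$. It has an exponential moment in $z$, by Lemma 2.8(a) and (5.1). So $\mu$ is invisible in $(-\infty,0)$, and Theorem 2.10(i) gives $\mu=0$ before $t_0$. By (5.3), $q$ then vanishes on $(0,t_0)\times(0,\infty)\times\mathbb R$. This contradicts Lemma 5.1.

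Hence $\Delta(t_1,K)\ne0$ for some $t_1$ and $K$. Since $\Xi$ is bounded, this excludes approximation in $L^1(Q)$. For small $\epsilon>0$, the measures $(1\pm\epsilon\Xi)\,Q$ are probabilities equivalent to $Q$, and they assign to every static portfolio its cost. Every super-hedge therefore costs at least $V+\epsilon|\Delta(t_1,K)|$. □

## 6. Conclusions

In the lognormal SABR, Hull–White and Scott models with negative correlation, finitely many standard options and one liquidation super-replicate a knock-out option at a cost arbitrarily close to its price. In these models the premium left by the program of Maruhn and Sachs, at known parameters, is due to the limited instruments and positions. The robust premium also vanishes as the parameter set shrinks.

For down barriers, the vanishing of the premium needs no special formula for the model and holds throughout the lognormal-type class. For up barriers it is fragile. When $\rho<-1/\sqrt2$, changing the volatility function on a bounded interval can create a premium that no static portfolio removes.

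We have not shown that the infimum is attained, and we give no bounds on the number of options or the size of the positions. The up-barrier problem remains open for the GARCH diffusion, and for general models of the class with $-1/\sqrt2\le\rho<0$.

## References

[1] Akahori, J., Barsotti, F. and Imamura, Y. *Asymptotic static hedge via symmetrization.* arXiv:1801.04045, 2018.

[2] Andersen, L., Andreasen, J. and Eliezer, D. *Static replication of barrier options: some general results.* Journal of Computational Finance 5(4), 2002.

[3] Aronson, D. G. and Serrin, J. *Local behavior of solutions of quasilinear parabolic equations.* Archive for Rational Mechanics and Analysis 25, 1967.

[4] Bayraktar, E. and Nadtochiy, S. *Weak reflection principle for Lévy processes.* Annals of Applied Probability 25, 2015.

[5] Brown, H., Hobson, D. and Rogers, L. C. G. *Robust hedging of barrier options.* Mathematical Finance 11, 2001.

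[6] Carr, P., Ellis, K. and Gupta, V. *Static hedging of exotic options.* Journal of Finance 53, 1998.

[7] Carr, P. and Lee, R. *Put-call symmetry: extensions and applications.* Mathematical Finance 19, 2009.

[8] Carr, P. and Nadtochiy, S. *Static hedging under time-homogeneous diffusions.* SIAM Journal on Financial Mathematics 2, 2011.

[9] Coppel, W. A. *Dichotomies in Stability Theory.* Lecture Notes in Mathematics 629, Springer, 1978.

[10] Derman, E., Ergener, D. and Kani, I. *Static options replication.* Journal of Derivatives 2, 1995.

[11] Fink, J. *An examination of the effectiveness of static hedging in the presence of stochastic volatility.* Journal of Futures Markets 23, 2003.

[12] Giese, A. and Maruhn, J. *Cost-optimal static super-replication of barrier options: an optimization approach.* Journal of Computational Finance 10, 2007.

[13] Hayman, W. K. *The local growth of power series: a survey of the Wiman–Valiron method.* Canadian Mathematical Bulletin 17, 1974.

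[14] Jourdain, B. *Loss of martingality in asset price models with lognormal stochastic volatility.* CERMICS preprint, 2004.

[15] Lions, P.-L. and Musiela, M. *Correlations and bounds for stochastic volatility models.* Annales de l'Institut Henri Poincaré C 24, 2007.

[16] Maruhn, J. H. and Sachs, E. W. *Robust static hedging of barrier options in stochastic volatility models.* Mathematical Methods of Operations Research 70, 2009.

[17] Mizohata, S. *Unicité du prolongement des solutions pour quelques opérateurs différentiels paraboliques.* Memoirs of the College of Science, University of Kyoto, Series A 31, 1958.

[18] Nadtochiy, S. and Obłój, J. *Robust trading of implied skew.* arXiv:1611.05518, 2016.

[19] Romano, M. and Touzi, N. *Contingent claims and market completeness in a stochastic volatility model.* Mathematical Finance 7, 1997.

[20] Saut, J.-C. and Scheurer, B. *Unique continuation for some evolution equations.* Journal of Differential Equations 66, 1987.

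[21] Toft, K. B. and Xuan, C. *How well can barrier options be hedged by a static portfolio of standard options?* Journal of Financial Engineering 7, 1998.
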